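\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tc}[1]{\texttt{#1}}
\newcommand{\val}[1]{\lfloor #1\rfloor}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Adm}{\mathit{Adm}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\HOL}{\mathrm{HOL}}
\newcommand{\Fr}{\tc{Fr}}
\newcommand{\dn}{{\downarrow}}

\title{Names Instead of Nominals: A Faithful Shallow Embedding of Higher-Order Modal Logic in Higher-Order Logic with Choice}
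\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual shallow embedding of higher-order modal logic proves more than the modal logic does.
Its host can name a world and can make choices, and the object language can do neither.
Benzm\"uller has therefore audited the machine proofs of G\"odel's ontological argument term by
term.  This article gives a shallow embedding that needs no audit.  Worlds give way to partial
possibilities, permutations of names act on every type, and the quantifiers range over finitely
supported objects.  No comprehension principle is postulated.  In the relational types, a sentence
follows from a theory over general models if and only if Church's type theory with choice derives
its translation from that of the theory.  With an axiom of infinity in the host, the same holds
once the object logic has an infinite type as well.

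The difficult direction builds a model with choice inside a model without it, by a fixed-point
substitute for the ordinal definable sets.  It also shows that forcing with finite supports is a
complete method for independence proofs in choice-free relational type theory.  The surplus of the
usual embedding is determined exactly: infinity aside, it consists of one sentence about atoms and
the well-ordering principle.  Modal collapse from Scott's axioms without \tc{A3}, in \textsf{KB},
belongs to that surplus.
\end{abstract}

\section{Introduction}

A shallow embedding represents a logic by defining its connectives as terms of a host logic.
Benzm\"uller and Paulson~\cite{BP} did this for quantified modal logics in classical higher-order
logic, with propositions as predicates on worlds, and the computer analyses of G\"odel's
ontological argument rest on their construction~\cite{BWP,Notes}.  Much of its appeal is that the
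host supplies binding, substitution and comprehension.  The price is that the host's comprehension
is too generous.  It produces the nominal ``being at $w$'', and it produces choice functions.

Benzm\"uller~\cite{PWN} has made the difficulty precise.  He defines the general models whose
domains are closed under the modal object language alone, and exhibits a sentence that the
embedding proves and one such model refutes.  His remedy is to inspect proofs: a detector
certifies a proof whose relevant terms all belong to the object language.  The test is only
sufficient.  Of the 427 facts in the development of~\cite{Notes}, 114 failed it and were proved
again, 112 of them because a prover had introduced a Skolem or choice term.

One would like to repair the embedding instead, so that \emph{every} proof in the host establishes
a theorem of the modal logic and every such theorem has a proof in the host.  Call an embedding
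with both properties \emph{faithful}.  Faithfulness results have been mechanised for propositional
and first-order modal logic~\cite{B25,BK}, where no quantifier ranges over properties.  At higher
order one can force faithfulness by declaring an unspecified domain at each type and postulating
its closure under the object language.  That restates the definition of a general model as host
axioms.  The question here is whether the domains can be \emph{defined} from a frame, as the usual
ones are, so that comprehension still comes from the host and nothing unwanted comes with it.

They can.  This article makes three contributions:
\begin{enumerate}
\item a shallow embedding with defined domains and finitely many frame axioms, faithful for every
  theory in the relational types although its host has choice
  (Theorem~\ref{thm:main}); an axiom of infinity in the host is matched by one in the object logic;
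\item the representation behind it: on any finite set of sentences, a general model agrees with a
  finitely supported forcing model over a model of type theory with choice
  (Proposition~\ref{prop:rep}), a statement that has content even without modality
  (Corollary~\ref{cor:stt}); and
\item an exact account of what the usual embedding adds to the object logic, a proof that neither
  of the two changes made here suffices alone (Theorem~\ref{thm:parts}), and a statement about the
  ontological argument on which the two embeddings disagree (Proposition~\ref{prop:mc}).
\end{enumerate}

The two changes are borrowed.  Possibilities are Humberstone's~\cite{Humberstone}, in the form
Holliday gives them~\cite{Holliday}, and Boolean-valued models of higher-order modal logic go back
to Gallin~\cite{Gallin}.  Finite support is the Fraenkel--Mostowski idea as Gabbay and Pitts use
it~\cite{GabbayPitts}; the separating model of~\cite{PWN} uses it too.  Together they make a
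symmetric extension in the sense of set theory.  That such a construction \emph{yields} general
models is to be expected (Section~\ref{sec:easy}).  The work lies in showing that it yields enough
of them (Sections~\ref{sec:closure} and~\ref{sec:rep}).  That proof follows the idea of
Vop\v{e}nka's and Grigorieff's theorems on ordinal definable sets~\cite{Jech,Grigorieff}, with a
replacement for ordinal definability that is available in type theory.

\section{The object logic and its host}
\label{sec:setting}

\subsection{General models}

The \emph{relational types} are $e$ (individuals), $\sigma$ (propositions), and $\tau\to\rho$ for
relational types $\tau$ and $\rho\neq e$.  The language $\Lg$ is the simply typed
$\lambda$-calculus over them, with a countable signature and the logical constants $\neg$,
$\wedge$, $\Box$, $\Pi_\tau:(\tau\to\sigma)\to\sigma$ and ${=_\tau}:\tau\to\tau\to\sigma$.  Write
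$\forall x.\,\varphi$ for $\Pi(\lambda x.\,\varphi)$.  The other connectives are defined as usual,
and the global modality $\A\varphi$ is $\varphi=\top$.  Positivity and the existence predicate of
the actualist quantifiers are signature constants.  A modal logic stronger than \textsf{K} is given
by sentences such as $\forall p.\ p\supset\Box\Diamond p$.

\begin{definition}[general model]
\label{def:general}
A general model $M$ consists of a Kripke frame $(W,r)$ with $W\neq\emptyset$, nonempty domains
$M_e$, $M_\sigma\subseteq2^W$ and $M_{\tau\to\rho}\subseteq M_\rho^{M_\tau}$, and an interpretation
of the signature, such that every term denotes an element of its domain under every assignment.
Here $\neg$, $\wedge$ and $\Box$ have their Kripke meaning, $\Pi F=\bigcap_{x\in M_\tau}Fx$, and
$x=y$ denotes $W$ if $x$ and $y$ are identical and $\emptyset$ otherwise.  A sentence is
\emph{valid} in $M$ if it denotes $W$.  Write $T\models\varphi$ if $\varphi$ is valid in every
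general model in which all sentences of $T$ are valid.
\end{definition}

Occasionally a second type $\iota$ of individuals is admitted; it is treated exactly like $e$.

\subsection{Reasoning inside a general model}

An element of $M_{\tau_1\to\dots\to\tau_n\to\sigma}$ is \emph{rigid} if each of its values is
$\top$ or $\bot$.  It is identified with the set of tuples at which it is $\top$, and such sets
are called \emph{internal}.  Regard $M$ as a many-sorted first-order structure, with application
and the constants.

\begin{lemma}
\label{lem:internal}
In a general model:
\begin{enumerate}
\item[(a)] every set of tuples that is first-order definable with parameters is internal;
\item[(b)] every function from $M_\tau$ to $M_\rho$, $\rho\neq e$, with an internal graph is given
  by exactly one element of $M_{\tau\to\rho}$;
\item[(c)] $\BB=M_\sigma$ is a Boolean algebra in which every internal set has a meet, $\Box$
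  preserves these meets, and $\Pi F$ is the meet of the values of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A formula built from equations by $\neg$, $\wedge$ and $\forall$ takes only the values $\top$
and $\bot$, and has its classical meaning.  Abstract its variables.  (b) If $Q$ is the graph, take
$\lambda x\,\bar y.\ \exists z.\ Qxz\wedge z\bar y$.  (c) The meet of $Z$ is
$\forall p.\ Zp\supset p$, which is the intersection of $Z$, and $\Box$ preserves intersections.
\end{proof}

The internal sets thus satisfy comprehension and extensionality.  An argument that takes finitely
many power sets and uses neither choice nor infinity can therefore be carried out \emph{inside}
$M$, with functions coded by their graphs.  The lemma consists of first-order statements, and for
each sentence of $\Lg$ the statement that its value is $\top$ is first-order.  All of these pass to
elementarily equivalent structures.

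The models of~\cite[Def.~2]{PWN} also have a type $o$ of truth values and function types ending
in $e$.  They restrict to general models.  Conversely, a general model extends to one of them by
taking $\{\top,\bot\}$ for $o$ and all internal functions at the function types, and by (b) this
reproduces the relational domains.  So the two consequence relations agree on relational sentences.

Three principles will be needed.  \tc{WO} is the set of sentences saying, for each type, that some
rigid relation well-orders it, with respect to rigid subsets.  $\tc{Inf}_\iota$ says that some
rigid relation is the graph of an injective, non-surjective function on $\iota$, and $\tc{Inf}_e$
says the same of $e$.  Finally
\[
\tc{At}:\qquad \exists p.\ p\wedge\forall q.\ \bigl(q\supset (p\wedge q)=p\bigr).
\]
Its value is the join of the atoms of $\BB$.  It is a form of the separating sentence
of~\cite{PWN}.

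\subsection{The host}

$\HOL_0$ is Church's type theory with Boolean and functional extensionality and a choice operator
at every type.  $\HOL$ adds a base type with the axiom of infinity, as Isabelle/HOL does.  Both are
sound for their Henkin models and complete for the countable ones~\cite{Henkin,Andrews}.  The
\emph{usual embedding} reads $\sigma$ as $i\to o$, gives the connectives their Kripke clauses, and
takes quantifiers and equality unrestricted from the host.

\section{The embedding: possibilities and names}
\label{sec:embedding}

The host has base types $e$, $i$ (possibilities) and $\nu$ (names).  As before, $\sigma$ is
$i\to o$, and its elements are written as sets.  There are three binary relations on $i$:
refinement $\sqsubseteq$, accessibility $r$, and a relation $U$ for the global modality.  A
constant ${\approx}:e\to e\to\sigma$ stands for equality of individuals.  A set $p$ of
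possibilities is \emph{regular} if, for all $w$,
\[
w\in p \iff \forall v\sqsubseteq w\ \exists u\sqsubseteq v.\ u\in p .
\]

Two further constants let a permutation $\pi$ of $\nu$ act on $e$ and on $i$.  It acts trivially
on $o$, and on functions by $(\pi f)(x)=\pi(f(\pi^{-1}x))$.  A set $S$ of names \emph{supports}
$x$ if every permutation fixing $S$ pointwise fixes $x$.  Finite sets are those generated from
$\emptyset$ by adding single elements; this definition needs no axiom of infinity.

\begin{definition}[frame axioms]
\label{def:frame}
\leavevmode
\begin{enumerate}
\item[(F1)] The actions on $e$ and $i$ are group actions, and every element of these two types has
  a finite support.
\item[(F2)] $\sqsubseteq$ is a preorder.  Every permutation fixes $\sqsubseteq$, $r$, $U$ and
  $\approx$.
\item[(F3)] Let $Q$ be $r$ or $U$.  If $w'\sqsubseteq w$, $w'Qv$ and $v'\sqsubseteq v$, then
  $wQv'$.  If $wQv$, then there is $w'\sqsubseteq w$ such that every $w''\sqsubseteq w'$ has a
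  $Q$-successor $v'\sqsubseteq v$.
\item[(F4)] $U$ is reflexive and transitive and contains $r$.  If $wUv$, then $vUw'$ for some
  $w'\sqsubseteq w$.
\item[(F5)] Each set $x\approx y$ is regular and closed under $U$-successors.  For each $w$, the
  relation $w\in(x\approx y)$ is an equivalence relation on $e$.
\end{enumerate}
\end{definition}

\begin{definition}[the embedding]
\label{def:embedding}
Conjunction is intersection, and
\begin{gather*}
\neg p=\{w\mid\forall v\sqsubseteq w.\ v\notin p\},\\
\Box p=\{w\mid\forall v.\ w\,r\,v\to v\in p\},\qquad
\A p=\{w\mid\forall v.\ wUv\to v\in p\}.
\end{gather*}
The set $\Adm_\tau$ of \emph{admissible} objects and the equality $\approx_\tau$ are defined by
recursion on $\tau$.
\begin{enumerate}
\item[(i)] Every individual is admissible, and $\approx_e$ is $\approx$.
\item[(ii)] A proposition is admissible if it is regular and finitely supported, and
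  $p\approx_\sigma q$ is $\A(p\leftrightarrow q)$.
\item[(iii)] A function $f:\tau\to\rho$ is admissible if it is finitely supported, maps
  $\Adm_\tau$ into $\Adm_\rho$, and satisfies $(x\approx y)\subseteq(fx\approx fy)$ for all
  $x,y\in\Adm_\tau$.  The set $f\approx f'$ is $\bigcap_{x\in\Adm_\tau}(fx\approx f'x)$.
\end{enumerate}
The quantifier is $\Pi_\tau F=\bigcap_{x\in\Adm_\tau}Fx$.  The translation $t^*$ of a term replaces
its logical constants by these host terms, with $\approx_\tau$ for $=_\tau$, and changes nothing
else.  Validity $\val{p}$ is $\forall w.\ w\in p$.
\end{definition}

Let \Fr{} consist of (F1)--(F5) and the admissibility of each signature constant, and let
$T^*=\{\val{\psi^*}\mid\psi\in T\}$.

\begin{theorem}[faithfulness]
\label{thm:main}
Let $T\cup\{\varphi\}$ be a set of sentences of $\Lg$, not mentioning $\iota$.
\begin{enumerate}
\item[(a)] $\HOL_0$ derives $\val{\varphi^*}$ from \Fr{} and $T^*$ if and only if
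  $T\models\varphi$.
\item[(b)] $\HOL$ derives $\val{\varphi^*}$ from \Fr{} and $T^*$ if and only if
  $T+\tc{Inf}_\iota\models\varphi$.  If $T\models\tc{Inf}_e$, this is equivalent to
  $T\models\varphi$.
\end{enumerate}
\end{theorem}

The proof ends in Section~\ref{sec:conclusion}.  Its first step is that comprehension for the
object language is a theorem of the host.

\begin{lemma}
\label{lem:basic}
The following hold in every Henkin model of $\HOL_0+\Fr$.
\begin{enumerate}
\item[(a)] $B=\Adm_\sigma$ is a Boolean algebra closed under $\Box$ and $\A$.  The operator $\A$
  satisfies \textsf{S5}, and $\A p\subseteq\Box p$.
\item[(b)] On admissible objects, $\approx_\tau$ is an equivalence relation at each possibility,
  and its values are elements of $B$ fixed by $\A$.
\item[(c)] For every term $t(\bar x)$ of $\Lg$ and admissible $\bar x$, $\bar y$, the value
  $t^*(\bar x)$ is admissible, and
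  $\bigcap_j(x_j\approx y_j)\subseteq\bigl(t^*(\bar x)\approx t^*(\bar y)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $S$ supports $x$, then $\pi S$ supports $\pi x$.  With (F2), induction on types shows that
every permutation fixes $\Adm_\tau$, $\approx_\tau$ and the other translated logical constants.
Permutations commute with application and abstraction.  Hence $t^*(\bar x)$ is supported by the
union of supports of the $x_j$ and of the signature constants in $t$.  This settles every claim
about finite support.

(a) The regular sets form a complete Boolean algebra, with intersection as meet and $\neg$ as
complement.  Let $p$ be regular.  By the first half of (F3), $\Box p$ is closed under refinement.
If $w\notin\Box p$, some successor of $w$ is outside $p$.  It has a refinement $v\in\neg p$, which
is again a successor of $w$.  The second half of (F3) gives $w'\sqsubseteq w$ with no refinement in
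$\Box p$.  So $\Box p$ is regular, and likewise $\A p$.  The first sentence of (F4) gives
$\A p\subseteq p$, $\A p\subseteq\A\A p$ and $\A p\subseteq\Box p$.  Finally let $w\in p$, $wUv$
and $v'\sqsubseteq v$.  Then $wUv'$, so $v'Uw'$ for some $w'\sqsubseteq w$, and $w'\in p$.  Thus
$v'\notin\A\neg p$, which proves $p\subseteq\A\neg\A\neg p$.

(b) This follows by induction on $\tau$ from (F5) and (a), since $\A$ preserves intersections.

(c) The logical constants respect $\approx$.  For $\neg$, $\wedge$ and $\Pi$ this holds because
$\A$ is monotone and preserves intersections.  For $\Box$ use
$\A(p\leftrightarrow q)\subseteq\A\Box(p\leftrightarrow q)\subseteq
\A(\Box p\leftrightarrow\Box q)$, and for $\approx_\tau$ use (b).  So these constants are
admissible.  Now induct on $t$.  For an application,
\[
(f\approx f')\cap(x\approx x')\subseteq(fx\approx f'x)\cap(f'x\approx f'x')
\subseteq(fx\approx f'x').
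\]
For an abstraction, apply the induction hypothesis to the body twice: varying only the bound
variable gives admissibility, and varying only the free variables gives the inclusion.
\end{proof}

\section{Every model of the host yields a general model}
\label{sec:easy}

Worlds are recovered as ultrafilters.  The argument is the Rasiowa--Sikorski
construction~\cite{RS}, in its familiar modal form with the Barcan formula~\cite{TanakaOno}.

\begin{proposition}
\label{prop:easy}
If $T^*$ holds and $\val{\varphi^*}$ fails in a countable Henkin model of $\HOL_0+\Fr$, then
$T\not\models\varphi$.
\end{proposition}

\begin{proof}
Call an ultrafilter $\mathfrak u$ of $B$ \emph{generic} if, for every admissible
$F:\tau\to\sigma$, it contains $\Pi F$ whenever it contains all $Fx$ with $x$ admissible.  There
are countably many such $F$.  By the Rasiowa--Sikorski lemma some generic $\mathfrak u_0$ omits
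$\varphi^*$.

Let $H$ be $\Box$ or $\A$, let $\mathfrak u$ be generic, and let $Hb\notin\mathfrak u$.  Then some
generic $\mathfrak v$ contains $\{c\mid Hc\in\mathfrak u\}$ and omits $b$.  To see this, enumerate
the functions $F$ as $F_0,F_1,\dots$ and put $b_0=b$.  Suppose $Hb_n\notin\mathfrak u$.  The meet
of the elements $b_n\vee(F_nx\wedge\neg\Pi F_n)$ is $b_n$, and $H$ preserves intersections.  So
\[
Hb_n=\Pi\bigl(\lambda x.\ H(b_n\vee(F_nx\wedge\neg\Pi F_n))\bigr),
\]
and the function on the right is admissible by Lemma~\ref{lem:basic}(c).  As $\mathfrak u$ is
generic, some $b_{n+1}=b_n\vee(F_nx\wedge\neg\Pi F_n)$ has $Hb_{n+1}\notin\mathfrak u$.  The filter
$\{c\mid Hc\in\mathfrak u\}$ misses the ideal generated by the increasing sequence $(b_n)$.  Any
ultrafilter that extends the filter and misses the ideal is generic and omits $b$.

Let $W$ consist of the generic ultrafilters that agree with $\mathfrak u_0$ on the fixed points of
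$\A$.  These fixed points form a subalgebra, so $W$ consists of the generic ultrafilters that
contain $\{c\mid\A c\in\mathfrak u_0\}$.  Let $\mathfrak u$ see $\mathfrak v$ if
$\{c\mid\Box c\in\mathfrak u\}\subseteq\mathfrak v$.  Since $\A c\subseteq\Box c$, a generic
ultrafilter seen from $W$ lies in $W$.  By the preceding paragraph, the Boolean homomorphism
$|b|=\{\mathfrak u\in W\mid b\in\mathfrak u\}$ commutes with $\Box$, and $|b|=|c|$ if and only if
$(b\approx c)\in\mathfrak u_0$.

Let $M_\tau$ be $\Adm_\tau$ modulo the relation $(x\approx y)\in\mathfrak u_0$.  Application is
well defined on the classes.  It is extensional, because $f\approx f'$ is
$\Pi(\lambda x.\ fx\approx f'x)$ and $\mathfrak u_0$ is generic.  So $M_\sigma$ may be identified
with a family of subsets of $W$, and $M_{\tau\to\rho}$ with a set of functions.  Genericity makes
$\Pi$ intersection, and Lemma~\ref{lem:basic}(b) makes $\approx$ identity at every world.  By
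induction every term $t$ denotes the class of $t^*$.  Thus $M$ is a general model in which $T$ is
valid and $\varphi$ fails at $\mathfrak u_0$.
\end{proof}

\section{A well-ordered class closed under definitions, without choice}
\label{sec:closure}

For the converse, a model of choice has to be extracted from a general model in which choice may
fail.  In set theory one would use the ordinal definable sets, which are well-ordered and closed
under definitions~\cite{MyhillScott}.  Their well-ordering comes from reflection, and type theory
lacks it: definitions of objects of a fixed type may quantify over arbitrarily high types.  But
finitely many definitions can be closed off by a fixed-point argument, and compactness does the
rest.

The Bourbaki--Witt theorem~\cite{Bourbaki,Witt} states that if every chain of a nonempty partial
order has a least upper bound, then every self-map $\Phi$ with $x\leq\Phi x$ for all $x$ has a
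fixed point.  Its proof shows that the least subset closed under $\Phi$ and under suprema of chains
is a chain.  It uses neither choice nor infinity, so it holds inside a general model.

\begin{lemma}[closure]
\label{lem:closure}
Every general model is elementarily equivalent to a structure $M'$ that has, for each type $\tau$,
an internal relation $\preceq_\tau$ such that:
\begin{enumerate}
\item[(a)] inside $M'$, the relation $\preceq_\tau$ is a reflexive well-ordering of a set
  $O_\tau\subseteq M'_\tau$;
\item[(b)] every element that is first-order definable in $M'$ from the relations $\preceq_\tau$
  and members of $O=\bigcup_\tau O_\tau$ belongs to $O$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the $\preceq_\tau$ as new constants, and $O_\tau$ as the field of $\preceq_\tau$.
Condition~(a) is one sentence for each type.  Condition~(b) is one sentence for each formula
$\gamma(\bar x,y)$ of the enlarged language:
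\[
\text{if $\bar x\in O$ and $y$ is the only object with $\gamma(\bar x,y)$, then $y\in O$.}
\]
By compactness it suffices to satisfy, in the given model $M$, condition~(a) and the sentences for
finitely many $\gamma_1,\dots,\gamma_n$.  Let $\tau_1,\dots,\tau_m$ be the types whose orderings
these sentences mention, and make all other orderings empty.

Work inside $M$.  Consider the $m$-tuples of well-orderings of subsets of
$M_{\tau_1},\dots,M_{\tau_m}$, ordered by end-extension in each component.  Every chain has a least
upper bound, its componentwise union.  Define $\Phi$ on such a tuple as follows.  If the tuple
satisfies all $n$ sentences, leave it unchanged.  Otherwise take the least $j$ whose sentence
fails, and the lexicographically least $\bar x$ in the fields at which it fails.  These determine
one object $y$ outside the field of its type.  Append $y$ to that ordering.

The map $\Phi$ is definable, hence internal, and it sends each tuple to an end-extension of it.  By
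the Bourbaki--Witt theorem it has a fixed point, and a fixed point satisfies all $n$ sentences.
\end{proof}

The formulas $\gamma_j$ may mention the orderings under construction, so their meaning changes as
these grow.  This does no harm, since $\Phi$ need not be monotone.

\section{Every general model is matched by a model of the host}
\label{sec:rep}

\begin{proposition}[representation]
\label{prop:rep}
Let $M$ be a general model and $\Delta$ a finite set of sentences not mentioning $\iota$.  There
is a Henkin model $N$ of $\HOL_0+\Fr$ such that, for each $\psi\in\Delta$, $\val{\psi^*}$ holds in
$N$ if and only if $\psi$ is valid in $M$.  Moreover:
\begin{enumerate}
\item[(a)] if some type is infinite inside $M$, then $N$ can be taken to satisfy $\HOL$;
\item[(b)] if \tc{WO} is valid in $M$, then $N$ can be taken with trivial action.
\end{enumerate}
\end{proposition}

Until Section~\ref{sec:conclusion}, assume that some type is infinite, that is, not finite, inside
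$M$.  Replace $M$ by the structure of Lemma~\ref{lem:closure}.  Worlds play no further part, and
only Lemma~\ref{lem:internal} is used.  All sets are internal, and ``definable'' allows the
orderings $\preceq_\tau$ as parameters.

\subsection{Concepts}

The equinumerosity classes of finite subsets of the infinite type form a definable copy $\omega$ of
the natural numbers.  Since $O$ is internal at each type, induction applies to it.  So $O$ contains
every number, every finite set of numbers, and every permutation of $\omega$ that moves finitely
many numbers.  From now on, permutations are those in $O$.

Let $\Theta$ be a finite set of types that contains $e$, $\sigma$ and the types of all subterms of
$\Delta$, and that contains $\tau$ and $\rho$ whenever it contains $\tau\to\rho$.  Put
\[
X=\prod_{\tau\in\Theta}M_\tau,\qquad \Omega=X^\omega .
\]
An element $g$ of $\Omega$ says what each name stands for.  A function $k$ on $\Omega$
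\emph{depends on} $S\subseteq\omega$ if $k(g)=k(h)$ whenever $g$ and $h$ agree on $S$.

A \emph{concept} of type $\tau$ is a function $\Omega\to M_\tau$ that belongs to $O$ and depends on
some finite set.  Let $K_\tau$ be the set of these.  For $\tau\in\Theta$, each name $a$ gives a
concept $\dot a\in K_\tau$, whose value at $g$ is the $\tau$-component of $g(a)$.  This is how a
well-ordered set describes a type that has no well-ordering: the single element $\dot a$ of $O$
takes every member of $M_\tau$ as a value.

Definable operations act on concepts pointwise and, by Lemma~\ref{lem:closure}(b), yield concepts.
This gives application $F\cdot k$, the connectives, $\Pi F$, and equality, written $[k=l]$.  In
particular $K_\sigma$ is a Boolean algebra.  Permutations act by $(\pi k)(g)=k(g\circ\pi)$ and
commute with these operations.  If $k$ depends on $S$, then $S$ supports $k$, and $\pi k$ depends
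on $\pi S$.

\begin{lemma}
\label{lem:fresh}
\leavevmode
\begin{enumerate}
\item[(a)] A concept supported by a finite set $S$ depends on $S$.
\item[(b)] Let $\tau\in\Theta$, $p\in K_\sigma$ and $F\in K_{\tau\to\sigma}$.  Then $p\leq\Pi F$ if
  and only if $p\leq F\cdot k$ for all $k\in K_\tau$.
\item[(c)] Let $\tau\in\Theta$, $p\in K_\sigma$ and $F,F'\in K_{\tau\to\rho}$.  Then $p\leq[F=F']$
  if and only if $p\leq[F\cdot k=F'\cdot k]$ for all $k\in K_\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $k$ depend on $S\cup S'$, with $S'$ finite and disjoint from $S$.  Choose $\pi$ fixing $S$
pointwise, with $\pi S'$ disjoint from $S'$.  Then $k=\pi k$ depends on $S\cup\pi S'$ as well.  If
$g$ and $h$ agree on $S$, let $g'$ agree with $g$ on $S\cup S'$ and with $h$ elsewhere.  Then
$k(g)=k(g')=k(h)$.

(b) One direction is immediate.  For the other, fix $g$ and $m\in M_\tau$.  Take a name $a$ outside
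a finite set on which $p$ and $F$ depend, and change $g$ at $a$ to a $g'$ with $\dot a(g')=m$.
Then $p(g)=p(g')\leq(F\cdot\dot a)(g')=F(g)(m)$.

(c) Apply (b) to the concept $g\mapsto\lambda m.\ (F(g)(m)=F'(g)(m))$.
\end{proof}

\subsection{The model of the host}

Define $N$ by recursion on host types:
\begin{gather*}
N_o=\{\top,\bot\},\qquad N_\nu=\omega,\qquad N_e=K_e,\qquad N_i=K_\sigma\setminus\{\bot\},\\
N_{\alpha\to\beta}=\{f\in O\mid f\text{ is a function from $N_\alpha$ to $N_\beta$}\}.
\end{gather*}
The infinite base type of $\HOL$ is also $\omega$.  Each $N_\alpha$ is a nonempty definable subset
of some $O_\tau$.

Since $\Box$ preserves meets in $\BB$, it has a left adjoint,
$\blacklozenge b=\bigwedge\{c\mid b\leq\Box c\}$; thus $\blacklozenge b\leq c$ if and only if
$b\leq\Box c$.  The left adjoint of $\A$ is $\E$, where $\E\bot=\bot$ and $\E b=\top$ otherwise.
Both act pointwise on concepts.  For $b\in K_\sigma$ put $\dn b=\{p\in N_i\mid p\leq b\}$.  The
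frame is given by the action on concepts and by
\[
q\sqsubseteq p\iff q\leq p,\qquad p\,r\,q\iff q\leq\blacklozenge p,\qquad
pUq\iff q\leq\E p,\qquad (k\approx l)=\dn[k=l].
\]

\begin{lemma}
\label{lem:host}
$N$ is a Henkin model of $\HOL$ and of (F1)--(F5).  The map $b\mapsto\dn b$ is a bijection from
$K_\sigma$ onto the admissible propositions of $N$.  It commutes with permutations and with $\neg$,
$\wedge$, $\Box$ and $\A$.
\end{lemma}

\begin{proof}
Interpret the choice operator by the $\preceq$-least witness, or by the least element of the type
if there is no witness.  By induction, the value of a host term with parameters from $N$ is
definable from these parameters.  It therefore lies in $O$, and so in $N$.  The frame constants are
definable too.  Seen from outside, $N$ is thus a Henkin model of $\HOL$.  Its finite sets of names
are those of $M$, since each of these belongs to $N$ and so does the family of all of them.

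(F1), (F2) and the first half of (F3) are immediate.  For the second half, observe that
$q\wedge\blacklozenge p=\bot$ if and only if $p\leq\Box\neg q$.  So if $p\,r\,q$, then
$p'=p\wedge\neg\Box\neg q$ is nonzero, and each nonzero $p''\leq p'$ has the successor
$q\wedge\blacklozenge p''$.  The same argument applies to $\E$ and $\A$.  The first sentence of
(F4) follows from $p\leq\E p=\E\E p$ and $\blacklozenge p\leq\E p$.  If $pUq$, then $p\wedge\E q$
is nonzero, refines $p$ and is a $U$-successor of $q$.  Every $\dn b$ is regular, and (F5) follows
because $[k=l]$ takes only the values $\top$ and $\bot$.

The map $\dn$ is injective and commutes with permutations, $\neg$ and $\wedge$.  In particular its
values are admissible.  Further, $p\in\Box\dn b$ if and only if $\blacklozenge p\leq b$, that is,
$p\leq\Box b$.  The same holds for $\A$.

It remains to show that $\dn$ is onto.  Let $Z\in N$ be regular and supported by a finite $S$.  Put
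\[
b(g)=\bigvee\{p(h)\mid p\in Z,\ h\text{ agrees with $g$ on $S$}\}.
\]
This function is definable from $Z$ and $S$ and depends on $S$, so it is a concept.  Clearly
$Z\subseteq\dn b$.  Let $q\in\dn b$, and take $g$ with $q(g)\neq\bot$.  There are $p\in Z$ and $h$,
agreeing with $g$ on $S$, such that $q(g)\wedge p(h)\neq\bot$.  Let $p$ and $q$ both depend on
$S\cup S'$, with $S'$ finite and disjoint from $S$.  Choose $\pi$ fixing $S$ pointwise, with
$\pi S'$ disjoint from $S'$.  Let $g'$ agree with $g$ on $S\cup S'$ and with $h\circ\pi^{-1}$
elsewhere.  Then $q(g')=q(g)$ and $(\pi p)(g')=p(h)$, so $q\wedge\pi p\neq\bot$.  As $\pi p\in Z$,
this is a refinement of $q$ in $Z$.  Every member of $\dn b$ thus has a refinement in $Z$, and
regularity gives $\dn b\subseteq Z$.
\end{proof}

\subsection{The admissible objects are the concepts}

The next lemma extends this bijection to the higher types.  It says that the host, for all its
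choice functions, has no admissible object that $M$ does not account for.

\begin{lemma}
\label{lem:concepts}
For each $\tau\in\Theta$ there are definable maps $x\mapsto\widehat x$ from $\Adm_\tau$ to $K_\tau$
and $k\mapsto k^\sharp$ from $K_\tau$ to $\Adm_\tau$, both commuting with permutations, such that
$\widehat{k^\sharp}=k$ and, for admissible arguments,
\begin{enumerate}
\item[(i)] $(x\approx y)=\dn[\widehat x=\widehat y]$;
\item[(ii)] $\widehat{fx}=\widehat f\cdot\widehat x$, at function types.
\end{enumerate}
At type $e$ both maps are the identity, and at type $\sigma$ one has $b^\sharp=\dn b$.
\end{lemma}

\begin{proof}
Use induction on the type.  The case $e$ holds by definition, and the case $\sigma$ by
Lemma~\ref{lem:host}.  Let $f:\tau\to\rho$ be admissible, with finite support $S$.  Since $f$
respects $\approx$, clause~(i) at $\tau$ and $\rho$ gives
\begin{equation}
\label{eq:local}
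\widehat x(g)=\widehat y(g)\ \Longrightarrow\ \widehat{fx}(g)=\widehat{fy}(g).
\end{equation}
This extends to two arguments $g$ and $h$ that agree on $S$:
\begin{equation}
\label{eq:global}
\widehat x(g)=\widehat y(h)\ \Longrightarrow\ \widehat{fx}(g)=\widehat{fy}(h).
\end{equation}
Indeed, take a name $a$ outside $S$ and outside a finite set on which $\widehat x$, $\widehat y$,
$\widehat{fx}$ and $\widehat{fy}$ depend.  Put $z=\dot a^\sharp$.  Then $\{a\}$ supports $z$, so
$S\cup\{a\}$ supports $\widehat{fz}$, which therefore depends on $S\cup\{a\}$ by
Lemma~\ref{lem:fresh}(a).  Choose $\xi\in X$ with $\tau$-component $\widehat x(g)$.  Obtain $g'$
and $h'$ from $g$ and $h$ by giving both the value $\xi$ at $a$.  Using \eqref{eq:local} twice,
\[
\widehat{fx}(g)=\widehat{fx}(g')=\widehat{fz}(g')=\widehat{fz}(h')=\widehat{fy}(h')
=\widehat{fy}(h).
\]

For $g\in\Omega$ and $m\in M_\tau$, define $\widehat f(g)(m)$ to be $\widehat{fy}(h)$, for any
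admissible $y$ and any $h$ that agrees with $g$ on $S$ and has $\widehat y(h)=m$.  Such $y$ and $h$
exist, with $y=\dot a^\sharp$ for a name $a\notin S$.  By \eqref{eq:global} the value is the same
for all of them, so no choice is made.  By Lemma~\ref{lem:internal}(b),
$\widehat f(g)\in M_{\tau\to\rho}$.  The function $\widehat f$ is definable from $f$ and $S$ and
depends on $S$.  It is thus a concept, and it satisfies~(ii).

Every concept of type $\tau$ is some $\widehat x$.  So by Lemma~\ref{lem:fresh}(c), $\widehat f$ is
the only concept satisfying~(ii).  Hence it does not depend on the support used, and
$f\mapsto\widehat f$ is definable and commutes with permutations.  The same lemma gives~(i):
\[
(f\approx f')=\bigcap_{x\in\Adm_\tau}\dn[\widehat f\cdot\widehat x=\widehat{f'}\cdot\widehat x]
=\dn[\widehat f=\widehat{f'}].
\]

For $F\in K_{\tau\to\rho}$, let $F^\sharp x=(F\cdot\widehat x)^\sharp$ if $x$ is admissible, and
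let $F^\sharp x$ be the constantly false object of type $\rho$ otherwise.  This function is
definable from $F$, so it lies in $N$.  The map $F\mapsto F^\sharp$ commutes with permutations, so
$F^\sharp$ is finitely supported.  It respects $\approx$ by (i) at $\tau$ and $\rho$.  Thus it is
admissible, and $\widehat{F^\sharp}=F$ by uniqueness.
\end{proof}

\subsection{Conclusion of the proof}
\label{sec:conclusion}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Continue with the infinite case.  For a signature constant $c$ occurring in $\Delta$, the function
on $\Omega$ with constant value $c^M$ is definable, hence a concept $k_c$.  Interpret $c$ in $N$ by
$k_c^\sharp$.  Give the other constants any admissible values.  Then \Fr{} holds.

For every subterm $t(\bar x)$ of $\Delta$, all admissible $\bar x$ and all $g\in\Omega$,
\begin{equation}
\label{eq:truth}
\widehat{t^*(\bar x)}(g)=t^M\bigl(\widehat{x_1}(g),\dots,\widehat{x_n}(g)\bigr).
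\end{equation}
The left side is defined by Lemma~\ref{lem:basic}(c).  The proof is by induction on $t$, using the
fact that clause~(ii) of Lemma~\ref{lem:concepts} determines $\widehat f$.  The constants $\neg$,
$\wedge$ and $\Box$ are covered by Lemma~\ref{lem:host}, $\Pi$ by Lemma~\ref{lem:fresh}(b), and
equality by clause~(i).  Variables and signature constants are immediate, and application is
clause~(ii).  For an abstraction, the right side of \eqref{eq:truth}, as a function of $g$, is a
concept, and it satisfies~(ii) by the induction hypothesis for the body.

For $\psi\in\Delta$, equation~\eqref{eq:truth} says that $\psi^*=\dn b$, where $b$ has the constant
value $\psi^M$.  So $\val{\psi^*}$ holds if and only if $\psi^M=\top$.  This proves the proposition
in the infinite case, with~(a).

Now let $M$ be any general model in which \tc{WO} is valid.  Take $O_\tau=M_\tau$, with any
internal well-orderings.  Let $N_\nu$ and $\Omega$ be singletons, so that $K_\tau$ is $M_\tau$ and
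the action is trivial.  Define the rest of $N$ as before, omitting the infinite base type.  Names
were used at three places, and none of them now needs any.  Lemma~\ref{lem:fresh} is trivial, since
every element of $M_\tau$ is a concept.  A regular set $Z$ is $\dn\bigvee Z$.  And
\eqref{eq:global} coincides with \eqref{eq:local}, while $m^\sharp$ serves as the $y$ in the
definition of $\widehat f$.  The remaining steps are unchanged, which proves~(b).

Finally, if every type is finite inside $M$, then \tc{WO} is valid, because finite sets can be
well-ordered without choice.  So one of the two constructions always applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If there is no derivation, Henkin completeness and Proposition~\ref{prop:easy} give
$T\not\models\varphi$.  If there is one, it uses a finite $T_0\subseteq T$.  Given a general model
of $T$, apply Proposition~\ref{prop:rep} to $\Delta=T_0\cup\{\varphi\}$.  The resulting $N$
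satisfies \Fr{} and $T_0^*$, hence $\val{\varphi^*}$.  So $\varphi$ is valid in the given model.

(b) If there is no derivation, take a countable countermodel of $\HOL$.  Read $\iota$ as its
infinite base type, with trivial action and with identity for $\approx$.  The graph of an injective,
non-surjective function is admissible, so $\val{\tc{Inf}_\iota^*}$ holds.
Proposition~\ref{prop:easy}, for the language with $\iota$, gives
$T+\tc{Inf}_\iota\not\models\varphi$.  If there is a derivation, Proposition~\ref{prop:rep}(a)
shows, as above, that $\varphi$ is valid in every general model of $T$ with an infinite type.  That
gives the converse, and also the last assertion.
\end{proof}

\section{What the usual embedding adds, and why both changes are needed}
\label{sec:parts}

The usual embedding is a special case of the new one.  Let the action be trivial, let $\sqsubseteq$
and $\approx$ be identity, and let $U$ be total.  Then every object is admissible, and the
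connectives have their Kripke clauses.  Let \tc{PW} be the sentence: if the individuals have a
rigid well-ordering, then so do the rigid properties of individuals.

\begin{theorem}
\label{thm:parts}
With $\HOL_0$ as host:
\begin{enumerate}
\item[(a)] $\val{\varphi^*}$ is derivable from \Fr, $T^*$ and the triviality of the action if and
  only if $T+\tc{WO}\models\varphi$;
\item[(b)] the usual embedding derives $\varphi$ from $T$ if and only if
  $T+\tc{WO}+\tc{At}\models\varphi$;
\item[(c)] $\val{\tc{PW}^*}$ is derivable from \Fr{} and the assumption that $\sqsubseteq$ is
  identity, although \tc{PW} fails in a general model.
\end{enumerate}
Since $\tc{WO}\models\tc{PW}$, faithfulness is lost when either the action or refinement is made
trivial.
\end{theorem}

\begin{proof}
(a) From left to right use Proposition~\ref{prop:rep}(b).  For the converse it suffices, by
Theorem~\ref{thm:main}, to derive $\tc{WO}^*$.  Let $\leq$ be a well-ordering of $\Adm_\tau$ in the
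host.  In the algebra of regular sets put
\[
(x\trianglelefteq y)=\bigwedge_z\Bigl((z\approx y)\supset\bigvee_{z'\leq z}(z'\approx x)\Bigr).
\]
This relation is admissible, and its values are fixed by $\A$.  Every possibility has a refinement
that lies in some $z_x\approx x$ and in $\neg(z\approx x)$ for all $z<z_x$.  Where $z_x$ and $z_y$
are settled in this way, $x\trianglelefteq y$ holds if $z_x\leq z_y$, and its negation holds
otherwise.  So $\trianglelefteq$ is a linear order modulo $\approx$.  If $w$ lies in
$\exists x.\,Zx$, take the least $z$ such that some refinement of $w$ lies in $Zz$.  At that
refinement $z$ is the $\trianglelefteq$-least member of $Z$.  Regularity now gives the
well-ordering sentence at every possibility.

(b) The usual embedding proves \tc{WO}, and it proves \tc{At} with the witness $\{w\}$.  So
Theorem~\ref{thm:main} gives the direction from right to left.  Conversely, let $T$, \tc{WO} and
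\tc{At} be valid in $M$.  Interpret $e$ by $M_e$, $i$ by the set of atoms of $\BB$, and function
types by all internal functions.  This is a model of $\HOL_0$, with choice operators from \tc{WO}.
Let $w\,r\,v$ mean $v\leq\blacklozenge w$.  Inside $M$ the algebra $\BB$ is complete and atomic,
hence isomorphic to the power set of its atoms.  The isomorphism commutes with $\Box$: all atoms
below $\blacklozenge w$ are below $b$ if and only if $w\leq\Box b$.  By
Lemma~\ref{lem:internal}(b) it extends to all relational types.  So a sentence is valid in this
model of the usual embedding exactly when it is valid in $M$.

(c) Now the Boolean connectives are pointwise and $U$ is an equivalence relation.  Suppose an
admissible $\trianglelefteq$ is at $w$ a rigid well-ordering of the set $C$ of $\approx$-classes of
individuals at $w$.  Let $G$ be the pointwise stabiliser of a finite support of $w$ and
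$\trianglelefteq$.  If a host relation $Z$ is $G$-invariant and respects $\approx$ at $w$, then
$\lambda\bar x\,v.\ wUv\wedge Z\bar x$ is admissible and rigid.  This applies to the set of
individuals whose class is moved by some member of $G$.  Were that set nonempty, it would have a
least class, which $G$ would fix.  So $G$ fixes $C$ pointwise, and hence fixes every subset of $C$.
Well-order these subsets in the host, and compare admissible properties by their extensions at $w$.
This relation is $G$-invariant, so it yields at $w$ a rigid well-ordering of the rigid properties.

On the other hand, take a model of a sufficiently large finite part of ZF in which the power set of
$\omega$ has no well-ordering, such as Cohen's~\cite{Jech}.  Its type hierarchy over $\omega$ is a
general model with one world in which \tc{PW} fails.
\end{proof}

Part~(b) is close to Gallin's results for \textsf{S5}, which relate atomicity to the existence of
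rigid extensions and to two-sorted type theory~\cite{Gallin}.  It shows that, once \tc{WO} is
granted, the separating sentence of~\cite{PWN} accounts for every use of a nominal.

\section{Modal collapse without \tc{A3}: a theorem of the usual embedding only}
\label{sec:goedel}

The difference between the embeddings reaches the ontological argument itself.  In the notation
of~\cite{PWN}, with actualist quantifiers $\forall^E$ and $\exists^E$, put
\begin{align*}
\varphi\supset_N\psi&=\Box\forall^Ey.\ \varphi y\supset\psi y,\\
\varphi\mathrel{\mathit{Ess}}x&=\varphi x\wedge\forall\psi.\ \psi x\supset(\varphi\supset_N\psi),\\
\mathit{NE}\,x&=\forall\varphi.\ \varphi\mathrel{\mathit{Ess}}x\supset\Box\exists^Ey.\ \varphi y.
\end{align*}
Let $T_S$ consist of the modal axiom $\forall p.\ p\supset\Box\Diamond p$ and the universal
closures of
\begin{align*}
\tc{A1}&:\ \neg\Pos\varphi\leftrightarrow\Pos{\sim}\varphi, &
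\tc{A2}&:\ \Pos\varphi\wedge(\varphi\supset_N\psi)\supset\Pos\psi,\\
\tc{A4}&:\ \Pos\varphi\supset\Box\Pos\varphi, &
\tc{A5}&:\ \Pos\,\mathit{NE}.
\end{align*}
These are Scott's axioms without \tc{A3}, the positivity of being God-like.  Modal collapse \tc{MC}
is $\forall p.\ p\supset\Box p$.

\begin{proposition}
\label{prop:mc}
The usual embedding derives \tc{MC} from $T_S$.  But $T_S\not\models\tc{MC}$, even when \textsf{S5}
and the closure of positivity under binary conjunction are added.
\end{proposition}

\begin{proof}
The first part uses a witness that~\cite[Sect.~5]{PWN} uses for another variant.  In the usual
embedding the modal axiom makes $r$ symmetric.  By \tc{A1} and \tc{A2}, a positive property is
possibly exemplified.  So every $w$ has a successor $v$ at which some $x$ has $\mathit{NE}$.  The
property $\lambda z\,u.\ z=x\wedge u=v$ is an essence of $x$ at $v$, so every successor of $v$ is
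$v$.  By symmetry $w=v$, and \tc{MC} follows.

For the second part, use the new embedding in a standard model of $\HOL$.  Possibilities are finite
binary strings, refined by extension.  The relations $r$ and $U$ are total, the action is trivial,
and there is one individual $d$, which always exists.  The regular sets form an atomless algebra,
on which $\Box$ is $\A$.  So \textsf{S5} holds and \tc{MC} fails.  Fix an ultrafilter of this
algebra, and let $\Pos\varphi$ be $\top$ if $\varphi d$ belongs to it and $\bot$ otherwise.  Then
\tc{A1}, \tc{A2}, \tc{A4} and closure under conjunction hold.

Nothing has an essence.  This is clear if $\varphi d=\bot$.  Otherwise split $\varphi d$ into
disjoint nonzero parts $b_1$ and $b_2$.  Instantiating $\psi$ with $\lambda z.\,b_1$ and
$\lambda z.\,b_2$ puts $\varphi\mathrel{\mathit{Ess}}d$ below
$\varphi d\wedge\neg b_1\wedge\neg b_2=\bot$.  Hence $\mathit{NE}\,d=\top$, and \tc{A5} holds.
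The translation of \tc{MC} is therefore not derivable, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{What a proof in the embedding establishes}

Theorem~\ref{thm:main} places no condition on a host proof.  The proof may name possibilities,
Skolemise, and well-order whatever it likes.  It may even instantiate an object quantifier with a
term that has no counterpart in $\Lg$, such as the regular set generated by one possibility.  It
has only to prove that the instance is admissible, and the kernel checks that like any other step.
The theorem is then a consequence over general models, with the proviso on infinity in part~(b),
and so has a derivation in any calculus complete for them; Lindheim~\cite{Lindheim} gives one for
the models of~\cite{PWN}.  The detector of~\cite{PWN} keeps its use for developments already
written in the usual embedding.

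The signature is arbitrary.  Further modalities, conditionals and deontic operators are covered as
constants of types $\sigma\to\sigma$ and $\sigma\to\sigma\to\sigma$, with their axioms in $T$.

\subsection{Choice-free type theory}

Let \tc{Two} be $\forall p.\ p=\top\vee p=\bot$.  For sentences without $\Box$, the general models
of \tc{Two} are just the Henkin models of relational type theory without choice.
Theorem~\ref{thm:main}(a) therefore contains the following.

\begin{corollary}
\label{cor:stt}
A sentence $\psi$ of classical extensional relational type theory is consistent without choice if
and only if $\val{\psi^*}$ is consistent with $\HOL_0$, \Fr{} and $\val{\tc{Two}^*}$.
\end{corollary}

In this sense, forcing with finite supports over a ground model with choice is a complete method
for independence proofs in type theory.  The corresponding statement for ZF is false.  Every
symmetric extension, by a set of conditions, of a model of ZFC satisfies Blass's principle of small
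violations of choice, and ZF does not prove that principle~\cite{Blass}.  The difference is that a
sentence of type theory mentions finitely many types, so the one set $X$ covers everything it
speaks of.

\subsection{The sources of the representation}

Vop\v{e}nka showed that every set of ordinals is generic over the hereditarily ordinal definable
sets (see~\cite{Jech}).  Grigorieff~\cite{Grigorieff} developed this into representations of
choiceless models as symmetric extensions.  The algebra $K_\sigma$ is a Vop\v{e}nka algebra with
values in $\BB$.  Freyd~\cite{Freyd} gives a related representation of Grothendieck toposes over a
permutation model.  These results work in a set-theoretic universe.  Here the given model is an
arbitrary Henkin structure, with no replacement and possibly no infinite type.
Lemma~\ref{lem:closure} provides the ground model under those conditions, and
Lemma~\ref{lem:concepts} recovers the intensional types.  The requirement that admissible functions
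respect a defined equality is Gandy's device~\cite{Gandy}.

\subsection{What stays open}

Types whose values are individuals were excluded.  In the models of~\cite{PWN} they need not
satisfy Lemma~\ref{lem:internal}(b), on which the representation depends.  Nor does the theorem
cover hosts stronger than $\HOL$, such as the type theory of Lean.  The main practical question is
how well provers cope with the admissibility conditions.  Lemma~\ref{lem:basic}(c) discharges them
for all terms of the object language, and Isabelle/HOL has tools for finite
supports~\cite{Urban}, but no experiments are reported here.

\section{Verification}

The proofs above have not been machine-checked.  They rely on Henkin completeness, first-order
compactness, the Rasiowa--Sikorski lemma and the Bourbaki--Witt theorem.  Cohen's model is used
only in Theorem~\ref{thm:parts}(c).  The metatheory is ZFC; the arguments carried out inside a
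general model use no choice beyond \tc{WO}, where that is assumed.

\end{document}
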